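# WHEN DOES THE EFFECT OF A FUNCTIONAL PREDICTOR END? MINIMAX THEORY UNDER MONOTONE SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study functional linear regression with Gaussian errors in which the slope vanishes after an unknown time θ. The slope has $m$ Sobolev derivatives before θ, and its $k$th derivative, $k<m$, jumps at θ. The covariance of the predictor is unknown. It is assumed comparable to a stationary covariance with a nonincreasing spectral density $f$, subject to mild tail and moment conditions. We show that one quantity, the derivative of a Fredholm log-determinant, gives the minimax rate for testing and estimating θ for all such spectra, from Matérn to band-limited. When $f(2\omega)/f(\omega)\to0$, we also find the exact minimax constant, which is the same for every $f$. For spectra of exponential type, the end of an effect can be located an order of magnitude more precisely than an interior jump. The bounds are attained by a confidence interval that has finite-sample coverage for every design and uses no knowledge of the covariance. We extend the procedure to models with many nuisance curves. The main tool is a Bessel-kernel limit for the resolvent of a covariance operator near the end of an interval.

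*Key words and phrases:* Bessel kernel, functional linear regression, minimax testing, support estimation, truncated linear model.

## 1. Introduction

Functional linear regression (FLR) relates a scalar response to a random curve. Given $n$ independent and identically distributed pairs $\{Y_i,X_i(\cdot)\}$, the model is

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where we take $\epsilon_i\sim N(0,\sigma^2)$ to be independent of $X_i$. Optimal tests of $\beta=0$ were obtained by Hilgert, Mas and Verzelen (2013) and Lei (2014). Xue and Yao (2021) constructed a decorrelated score test for any subset of a large collection of functional predictors.

These tests decide which curves matter, but practitioners also want to know when they matter. In their analysis of brain imaging data, Xue and Yao (2021) read from an estimated slope that the lingual region has no apparent effect before $t=0.7$. Up to a reversal of time, this is the hypothesis

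$$H_0:\ \beta(t)=0\quad\text{for all }t>\tau.\tag{1.2}$$

Their theory does not cover (1.2) if one simply treats the two pieces of the curve as separate predictors. For a mean-square continuous process, $X(\tau)$ is a limit of linear functionals of either piece. The pieces therefore have maximal correlation one, and the required eigenvalue bounds fail.

Estimators with null regions were proposed by James, Wang and Zhu (2009) and Zhou, Wang and Wang (2013). Hall and Hooker (2016) formulated the truncated linear model, in which $\beta$ vanishes after an unknown time θ, and studied its identifiability and estimation; see also Guan, Lin and Cao (2020). We know of no minimax theory for θ. The closest results concern a jump observed through a known convolution with a polynomially decaying Fourier transform (Neumann (1997); Goldenshluger, Tsybakov and Zeevi (2006)), and the endpoint of a probability density observed with additive noise (Goldenshluger and Tsybakov (2004); Meister (2006)).

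The main contribution of this paper is to determine how well θ can be tested and estimated, for an unknown covariance comparable to one with a monotone spectrum. Under conditions (A1) and (A2) below, a single formula gives the minimax rate. Under the smoothness condition (A3), the same formula gives the exact constant. For example, let $X$ be Gaussian with a squared-exponential covariance, and suppose that $\beta$ drops to zero by a jump of size at least $a$, with $\int_0^\theta(\beta')^2\le L^2$. Then the minimax accuracy for θ is asymptotic to

$$\sqrt{12}\,\frac La\Big(\frac{\log\log n}{\log n}\Big)^3.$$

An interior jump of the same slope cannot be located to better than order $(\log n)^{-3/2}$.

Several classical ideas enter the proofs. The procedure combines tests between pairs of convex sets (Birgé (1983); Goldenshluger, Juditsky and Nemirovski (2015)), and the bounds are matched by duality, as in Donoho (1994). The random design is handled by the small-ball method of Mendelson (2015). The new analytic step is Lemma 1, which shows that the resolvent of the covariance has a universal limit at an endpoint. The limit is the Bessel kernel, familiar from random matrices and orthogonal polynomials (Tracy and Widom (1994); Lubinsky (2008)). Our derivation is inspired by Livšic's triangular model for non-self-adjoint operators (see Gohberg and Krein (1970)). Proofs of the theorems are in the Appendix.

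## 2. Resolution at the End of the Support

Write $\|\cdot\|$ for the $L^2$ norm of a function on its domain, $H^m$ for the Sobolev space, and δ for the unit mass at zero. Functions are identified with the measures of which they are densities. Fix integers $0\le k<m$, put $s=m-k$, and fix $L>0$, $M>a>0$, and $\theta_*\in(0,1)$. Let $\mathcal B$ consist of the slopes $\beta=b1_{[0,\theta]}$ with $\theta\in[\theta_*,1]$ and $b\in H^m(0,\theta)$ such that

$$\|b\|\le M,\qquad\|b^{(m)}\|\le L,\qquad b^{(j)}(\theta)=0\ \ (j<k),\qquad|b^{(k)}(\theta)|\ge a.$$

The effect ends abruptly when $k=0$ and fades out continuously when $k\ge1$. On $\mathcal B$, hypothesis (1.2) reads $\theta\le\tau$.

For a spectral density $f\ge0$ and a finite signed measure $h$, define

$$\|h\|_f^2=\frac1{2\pi}\int|\hat h(\omega)|^2f(\omega)\,d\omega,\qquad\hat h(\omega)=\int e^{-i\omega t}h(dt).$$

We use the following conditions.

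**(A1)** The function $f$ is even, bounded, positive near zero, and nonincreasing on $[0,\infty)$. For some $\varrho<1/2$, $f(2\omega)\le\varrho f(\omega)$ for all large ω.

The last requirement is slightly stronger than integrability. There is no limit on how fast $f$ may decay.

**(A2)** For some $C_0$ and all $h\in L^2(0,1)$, the variable $V=\int Xh$ satisfies $C_0^{-1}\|h\|_f\le(EV^2)^{1/2}\le(EV^4)^{1/4}\le C_0\|h\|_f$.

A centered stationary Gaussian process whose spectral density is within constant factors of $f$ satisfies (A2). Neither stationarity nor normality is required, however. The next condition is used only for exact constants.

**(A3)** For every $\varrho>0$, $f(2\omega)\le\varrho f(\omega)$ for all large ω.

The score for a shift of an abrupt endpoint at τ involves $X(\tau)$, while the nuisance scores involve the past of the curve. This suggests decorrelating $X(\tau)$ from its past by ridge regression. Accordingly, define

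$$\Lambda(\tau,N)=\min_{g\in L^2(0,\tau)}\big\{\|g\|^2+N\|\delta-g\|_f^2\big\}=\frac{\partial}{\partial\tau}\log\det(I+NK_\tau),\tag{2.1}$$

where $K_\tau$ is the covariance operator on $L^2(0,\tau)$ with spectral density $f$. The second equality is classical; see (A.2). Let $\lambda_n(\tau)$ be the unique positive solution of $\lambda=\Lambda(\tau,n\lambda^{-2m})$, and put

$$r_n(\tau)=\kappa_s\,\frac La\,\lambda_n(\tau)^{-s-1/2},\qquad\kappa_s=\sqrt{2s+1}\,\frac{(2s)!}{s!}.\tag{2.2}$$

We show in Section 3 that $r_n$ is the minimax accuracy. First we evaluate it.

**Theorem 1.** *Assume* (A1), *fix $\tau\in[\theta_*,1]$, and let $\Lambda_\infty(N)=(2\pi)^{-1}\int\log\{1+Nf(\omega)\}\,d\omega$. There is a constant $C$ such that, for $N\ge2$ and $0<\varepsilon\le1$,*

$$\Lambda_\infty(N)\le\Lambda(\tau,N)\le(1+\varepsilon)\Lambda_\infty(N)+C\varepsilon^{-1}\log^2N.\tag{2.3}$$

*Moreover, $\lambda_n(\tau)$ behaves as follows, where $q=\infty$ stands for $f=1_{[-\omega_0,\omega_0]}$.*

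| $f(\omega)$ | $\lambda_n(\tau)$ |
|---|---|
| $(1+\omega^2)^{-q}$, $q>1/2$ | $\asymp n^{1/(2m+2q)}$ |
| $\exp(-\lvert\omega/\omega_0\rvert^q)$, $0<q<1$ | $\sim\dfrac{\omega_0q}{\pi(1+q)}(\log n)^{1+1/q}$ |
| $\exp(-\lvert\omega/\omega_0\rvert)$ | $\asymp\log^2n$ |
| $\exp(-\lvert\omega/\omega_0\rvert^q)$, $1<q\le\infty$ | $\sim\dfrac1\tau\Big\{\dfrac{\log n}{2(1-1/q)\log\log n}\Big\}^2$ |

The division at $q=1$ parallels the eigenvalue regimes of Widom (1964). In the first row, $\lambda_n$ is the usual bandwidth for estimating β. In the second row, the usual bandwidth is $(\log n)^{1/q}$, and $\lambda_n$ exceeds it by a factor of order $\log n$. By (2.3), each frequency counts according to the logarithm of its signal-to-noise ratio.

**Remark 1.** This gain is specific to the end of the support. Let $k=0$ and $\tau<1$, take $f$ from the last three rows, and assume (A2). Suppose that a background function of $H^m(0,1)$ norm at most $L$ may be added to the slope. Put $U=C(\log n)^{\max(1,1/q)}$, with $C$ large, and $\rho(t)=e^{-Ut^2}\sin(2Ut)/(\pi t)$. Then $0\le\hat\rho\le1$, $1-\hat\rho\le2e^{-U/4}$ on $[-U,U]$, and $\|\rho\|_{H^m}=O(U^{m+1/2})$.

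Let $h=a1_{(\tau,\tau+\Delta]}$, where Δ is a small multiple of $U^{-m-1/2}$. The slopes $a1_{[0,\tau]}$ and $a1_{[0,\tau+\Delta]}-\rho*h$, restricted to $[0,1]$, are both allowed. Their difference is $(h-\rho*h)+(\rho*h)1_{[0,1]^c}$, whose $\|\cdot\|_f$ norm is $o(n^{-1/2})$. Hence, they cannot be distinguished, although $\Delta/r_n(\tau)\to\infty$.

## 3. Minimax Test and Confidence Interval for the Endpoint

Fix a level $\alpha\in(0,1/2)$ and a time $\tau\in(\theta_*,1]$. For estimation, take $\tau=1$. The procedure uses σ and the constants defining $\mathcal B$, but not $f$.

(i) Divide $[\theta_*,1]$ into $l$ closed intervals of equal length. A *cell* is the set of $\beta\in\mathcal B$ with θ in a given interval and a given sign of $b^{(k)}(\theta)$. Its *mean set* is the closed convex hull in $\mathbb R^n$ of the vectors $(\int X_i\beta)_{i\le n}$, for β in the cell.

(ii) Call two cells *separated* if their mean sets are at Euclidean distance at least $2\sigma z_j$. Here $j\ge0$ is the difference between their interval indices, and $z_j^2=2\log\{8(j+1)^2/\alpha\}$.

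(iii) Consider the pairs of cells, possibly equal, that are not separated and for which at least one interval meets $[\theta_*,\tau]$. Let $W_l$ be the largest diameter of the union of the two intervals. Choose $l\le n$ to minimize $W_l$, and call the minimum $W$.

(iv) For each separated pair, take the hyperplane that perpendicularly bisects a shortest segment between the mean sets. Discard a cell unless $(Y_i)_{i\le n}$ lies strictly on its side. Let $\hat I$ be the convex hull of the intervals of the cells that are never discarded.

We reject (1.2) when $\hat I$ does not meet $[\theta_*,\tau]$. Note that $l$ and $W$ depend only on the predictors.

**Theorem 2.**

1) *For every design and every $\beta\in\mathcal B$, the conditional probability that $\theta\in\hat I$ is at least $1-\alpha$. If $\hat I$ meets $[\theta_*,\tau]$, its length is at most $W$. Thus the test has level α, and conditional power at least $1-\alpha$ whenever $\theta>\tau+W$.*

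2) *Under* (A1) *and* (A2), *there is $\gamma<\infty$ such that $W\le\gamma r_n(\tau)$ with probability tending to one. If* (A3) *also holds, this is true for every $\gamma>2$.*

3) *Under* (A1) *and* (A2), *for every $\eta>0$, there is $\gamma>0$ with the following property. Suppose $\theta_{0n}<\theta_{1n}\le1$ tend to τ, and $\theta_{1n}-\theta_{0n}=\gamma r_n(\tau)$. Then, for large $n$, there are slopes in $\mathcal B$ with these endpoints whose sample distributions are within η in total variation. If* (A3) *also holds, this is true for every $\gamma\in(0,2)$.*

To express this in minimax terms, for $\tau<1$, let $\mathcal R_n(\gamma)$ be the smallest sum of the two maximal error probabilities for testing $\theta\le\tau$ against $\theta\ge\tau+\gamma r_n(\tau)$ over $\mathcal B$. Let

$$\mathcal E_n(\gamma)=\inf_{\hat\theta}\sup_{\beta\in\mathcal B}\mathrm{pr}\{|\hat\theta-\theta|\ge\gamma r_n(1)\}.$$

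Apply parts 1) and 2) with α arbitrarily small, using the midpoint of $\hat I$ as the estimator. Together with part 3), this shows that $r_n$ is the minimax rate for both problems under (A1) and (A2). Under (A1)–(A3), it gives the sharp thresholds

$$\mathcal R_n(\gamma)\to\begin{cases}1,&\gamma<2,\\0,&\gamma>2,\end{cases}\qquad\quad\liminf_n\mathcal E_n(\gamma)\ge\tfrac12\ \ (\gamma<1),\qquad\mathcal E_n(\gamma)\to0\ \ (\gamma>1).$$

These thresholds do not depend on σ or $C_0$. We do not determine the exact constant for polynomial spectra, and we do not address adaptation to $m$ and $k$.

## 4. Extension to a Large-Scale FLR

Now add nuisance curves, as in Xue and Yao (2021):

$$Y_i=\int_0^1X_i\beta+\sum_{j=1}^{p_n}\int_0^1Z_{ij}\phi_j+\epsilon_i,\qquad\sum_{j=1}^{p_n}\|\phi_j\|\le R_n,\tag{4.1}$$

where $R_n\ge1$ is known and $\epsilon_i$ is independent of all the curves. We enlarge each mean set by adding to it the convex set of possible nuisance mean vectors. The next condition prevents the nuisance curves from explaining $X$.

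**(A4)** For some $C_1$ not depending on $n$, every $V=\int Xh+\sum_j\int Z_j\phi_j$ satisfies $C_1^{-1}\|h\|_f\le(EV^2)^{1/2}$ and $(EV^4)^{1/4}\le C_1(EV^2)^{1/2}$. In addition, $\max_jE\exp(\|Z_j\|^2/C_1)\le2$.

**Theorem 3.** *In model* (4.1), *parts* 1) *and* 3) *of Theorem* 2 *remain true. If* (A4) *holds and $n'=n/\{1+R_n^2\log(2p_n)\}\to\infty$, then part* 2) *holds with $r_{n'}(\tau)$ in place of $r_n(\tau)$.*

For the last three rows of Theorem 1, the minimax rate is therefore unchanged if $R_n^2\log(2p_n)\le n^{1-\varepsilon}$ for some $\varepsilon>0$. This allows exponentially many nuisance curves, with no sparsity condition on the regression of $X$ on them. For the second and fourth rows, the exact constant is also unchanged if $R_n^2\log(2p_n)=n^{o(1)}$.

# Appendix

## A. The Resolvent Near an Endpoint

### A.1. Preliminaries

Let $G\ge0$ be even, bounded, integrable, and nonincreasing on $[0,\infty)$. Let $K$ be the operator on $L^2(0,T)$ with kernel $K(u-v)=(2\pi)^{-1}\int e^{i\omega(u-v)}G(\omega)\,d\omega$. Then $P=K(I+K)^{-1}$ satisfies $0\le P\le I$ and has a continuous, real, symmetric kernel $P(u,v)$. For a finite signed measure $h$ on $[0,T]$, the normal equations give

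$$[h]^2:=\iint P\,dh\,dh=\min_{g\in L^2(0,T)}\{\|g\|^2+\|h-g\|_G^2\},\tag{A.1}$$

with minimizer $g=Ph$. In particular, $[h]\le\|h\|_G$, and $[h]\le\|h\|$ if $h\in L^2$.

We use the classical resolvent identities (see Kailath (1974))

$$\partial_TP(u,v)=-P(u,T)P(T,v),\qquad\partial_T\log\det(I+K)=P(T,T)=P(0,0),\tag{A.2}$$

where the last equality holds by reflection. We also use the formula for the causal filtering error in white noise: for $h=\delta$ and $T=\infty$, the minimum in (A.1) equals $(2\pi)^{-1}\int\log(1+G)$ (Yovits and Jackson (1955); see also Guo, Shamai and Verdú (2005)).

By (A.1), $P(0,0)$ is nonincreasing in $T$. For $t\ge1$, the function $g_t=tg(t\,\cdot)$ is supported in $[0,T/t]$ and has $\|g_t\|^2=t\|g\|^2$. Monotonicity of $G$ gives $\|\delta-g_t\|_G^2\le t\|\delta-g\|_G^2$. Thus $TP(0,0)$ is nondecreasing in $T$. Combining these facts,

$$P(0,T)^2\le\frac{P(0,0)}T,\qquad P(0,0)\ge\frac1{2\pi}\int\log(1+G).\tag{A.3}$$

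Taking $G=Nf$ shows that $\Lambda(\tau,N)\ge\Lambda_\infty(N)\to\infty$, so that $\lambda_n(\tau)\to\infty$. The two monotonicity properties give

$$\lambda_n(\tau')\le\lambda_n(\tau)\le(\tau'/\tau)\lambda_n(\tau'),\qquad\tau\le\tau'.\tag{A.4}$$

Taking $g=0$ in (2.1) gives $\lambda_n^{2m+1}=O(n)$, and hence $1/r_n=O(n^{1/2})$.

### A.2. Rescaling

Let $n\to\infty$ along any sequence of real numbers, and let $\tau_n\in[\theta_*,1]$. Put

$$\lambda=\lambda_n(\tau_n),\qquad T=\lambda\tau_n,\qquad F(\omega)=n\lambda^{-2m}f(\lambda\omega),\qquad h^\#(u)=\lambda^{m-1/2}h(\tau_n-u/\lambda).$$

Then $T\to\infty$. The map $h\mapsto h^\#$ preserves the $L^2$ norm of the $m$th derivative, and

$$n^{1/2}\|h\|_f=\|h^\#\|_F,\qquad\min_{g\in L^2(0,T)}\{\|g\|^2+\|\delta-g\|_F^2\}=1.\tag{A.5}$$

By (A.3) and monotonicity, $F(\omega)\le e^{\pi/\omega}$ for $\omega>0$. By (A1), for fixed $\omega>0$ and large $n$, we have $\int_\omega^\infty F\le\omega F(\omega)/(1-2\varrho)$.

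Call the sequence *smooth* if $F(\omega)\to0$ for every $\omega>0$. Call it *rough* if $F\ge\varepsilon$ on $[-\varepsilon,\varepsilon]$ for a fixed $\varepsilon>0$. Every sequence has a smooth or a rough subsequence. Under (A3), every sequence is smooth, because eventually $F(2\omega)\le\varrho e^{\pi/\omega}$ for each $\varrho>0$.

From now on, $P$ and $[\cdot]$ refer to $G=F1_{[-\Omega,\Omega]}$. With $\eta_n^2=\sup(F-G)+\int(F-G)$, we have

$$\|h\|_{F-G}\le\eta_n\min(\|h\|,\|h\|_1),\tag{A.6}$$

where $\|\cdot\|_1$ is the total variation norm. In general, we take $\Omega=1$, so that $\eta_n=O(1)$. For a smooth sequence, we let $\Omega\le1$ tend to zero so slowly that $\eta_n\to0$.

Always $P(0,0)\le1$. Inserting $g=P\delta$ in (A.5) gives $1\le P(0,0)+4\eta_n^2$. Thus $P(0,0)\to1$ for a smooth sequence.

### A.3. The Bessel limit

Define

$$J(z)=\sum_{j\ge0}\frac{(-z)^j}{(j!)^2}=J_0(2\sqrt z),\qquad\Pi(u,v)=\int_0^1J(xu)J(xv)\,dx.$$

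On $[0,\infty)$, $|J|\le1$ and $|J'|\le1$. The series gives

$$\partial_uJ(xu)=-\int_0^xJ(yu)\,dy.\tag{A.7}$$

**Lemma 1.**

(i) *We have $P(u,u)\le e^{6u}$. For $j\ge0$ and finite signed measures $h,h'$ on $[0,T]$,*

$$\|(Ph)^{(j)}\|\le3^j[h],\qquad\Big|\int(Ph)^{(j)}dh'\Big|\le3^j[h]\,\|h'\|_F.$$

(ii) *For a smooth sequence, $P(u,v)\to\Pi(u,v)$ uniformly on compact subsets of $[0,\infty)^2$.*

*Proof.* We add the frequencies in increasing order. Let $K_\omega$ and $P_\omega$ correspond to the spectrum $G1_{[-|\omega|,|\omega|]}$. Put $e_\omega=(I+K_\omega)^{-1}e^{i\omega\,\cdot}$ and $d\mu=G\,d\omega/(2\pi)$. The map $\omega\mapsto P_\omega=I-(I+K_\omega)^{-1}$ is Lipschitz, with derivative $(I+K_\omega)^{-1}(\partial_\omega K_\omega)(I+K_\omega)^{-1}$ almost everywhere. Integration gives

$$P_\omega(u,v)=\int_{|\nu|\le|\omega|}e_\nu(u)\overline{e_\nu(v)}\,\mu(d\nu).\tag{A.8}$$

Differentiate the equation $e_\omega(u)+\int_0^TK_\omega(u-v)e_\omega(v)\,dv=e^{i\omega u}$ in $u$, integrate by parts, and apply $(I+K_\omega)^{-1}$. This yields

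$$e_\omega'(u)=i\omega e_\omega(u)-e_\omega(0)P_\omega(u,0)+e_\omega(T)P_\omega(u,T).$$

Regard $e(u)=(e_\omega(u))_\omega$ as an element of $L^2(\mu)$. By (A.8), $P(u,v)=\langle e(u),e(v)\rangle_\mu$ and $e'(u)=Ae(u)$, where

$$(A\xi)_\omega=i\omega\xi_\omega-e_\omega(0)\int_{|\nu|\le|\omega|}\xi_\nu\overline{e_\nu(0)}\,d\mu+e_\omega(T)\int_{|\nu|\le|\omega|}\xi_\nu\overline{e_\nu(T)}\,d\mu.$$

Because $\|e(0)\|_\mu^2=\|e(T)\|_\mu^2=P(0,0)\le1$, we have $\|A\|\le\Omega+2\le3$. This bounds $P(u,u)$.

The vector $\xi_h=\int e\,dh$ has norm $[h]$, so

$$\Big|\int(Ph)^{(j)}dh'\Big|=|\langle A^j\xi_{h'},\xi_h\rangle_\mu|\le3^j[h][h'].$$

The bounds $[h']\le\|h'\|$ and $[h']\le\|h'\|_F$ complete the proof of (i).

For (ii), let $x_\omega=P_\omega(0,0)$ and $\tilde e_\omega(u)=e_\omega(0)J(x_\omega u)$. By (A.8), the map $\omega\mapsto x_\omega$ sends $|e_\omega(0)|^2d\mu$ to Lebesgue measure on $[0,P(0,0)]$. Therefore $\langle\tilde e(u),\tilde e(v)\rangle_\mu\to\Pi(u,v)$ uniformly. By (A.7),

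$$(A\tilde e-\tilde e')_\omega(u)=i\omega\tilde e_\omega(u)+e_\omega(T)\int_0^{|\omega|}J(x_\nu u)\,d_\nu P_\nu(0,T).$$

Each truncated spectrum is monotone, so (A.3) gives $|P_\nu(0,T)|\le T^{-1/2}$. Integration by parts bounds the last integral by $(1+u)T^{-1/2}$. Since $\tilde e(0)=e(0)$, variation of constants gives

$$\|e(u)-\tilde e(u)\|_\mu\le ue^{3u}\{\Omega+(1+u)T^{-1/2}\}\to0,$$

uniformly for bounded $u$. ∎

One consequence is that, under (A3),

$$\lambda_{tn}(\tau)/\lambda_n(\tau)\to1\qquad\text{for each fixed }t>1.\tag{A.9}$$

Indeed, $g=P\delta$ satisfies $\|g\|^2+\|\delta-g\|_G^2\le1$. The kernel Π is that of a projection, as noted below, so Fatou's lemma gives $\liminf\|g\|^2\ge\int\Pi(u,0)^2du=1$. With (A.6), this yields $\|\delta-g\|_F\to0$. Hence

$$\lambda_n\le\lambda_{tn}\le\Lambda(\tau,tn\lambda_n^{-2m})\le\lambda_n(1+t\|\delta-g\|_F^2).$$

The Hankel transform $\mathcal Hh(x)=\int_0^\infty J(xu)h(u)\,du$ is a self-adjoint unitary operator on $L^2(0,\infty)$. Thus Π is the kernel of the orthogonal projection onto

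$$\mathcal V=\Big\{Q(u)=\int_0^1J(xu)\xi(x)\,dx:\ \xi\in L^2(0,1)\Big\},\qquad\|Q\|=\|\xi\|.$$

**Lemma 2.**

(i) *The space $\mathcal V$ is closed under differentiation.*

(ii) *If $Q\in H^m(0,\infty)$ and $Q^{(m)}\in\mathcal V$, then $Q\in\mathcal V$.*

(iii) *The minimum of $\|Q\|$ over $Q\in\mathcal V$ with $Q^{(j)}(0)=0$ for $j<s$ and $Q^{(s)}(0)=1$ is $\kappa_s$.*

*Proof.* Part (i) follows from (A.7).

For smooth $Q$ with bounded support, (A.7) and integration by parts give $(\mathcal HQ')'=\mathcal HQ$. By density, this holds in the sense of distributions for all $Q\in H^1$. If $\mathcal HQ'$ vanishes on $(1,\infty)$, then so does $\mathcal HQ$. Iteration gives (ii).

Finally, $Q^{(j)}(0)=\int_0^1\xi(x)(-x)^j\,dx/j!$. The minimum in (iii) is therefore $s!$ divided by the $L^2(0,1)$ distance from $x^s$ to the polynomials of lower degree. That distance is the norm of the monic shifted Legendre polynomial, $(s!)^2/\{(2s)!\sqrt{2s+1}\}$. ∎

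## B. Proofs of the Upper Bounds

Call a sequence of smooth functions $Q_n$ on $[0,T]$ *admissible* if

$$\Big|\int hQ_n^{(j)}\Big|\le C\|h\|_F\qquad\text{for all }h\in L^2(0,T)\text{ and }j\le m,$$

with $C$ independent of $n$.

For a smooth sequence, put $\mathcal W=\mathcal V$. For a rough sequence, let $\mathcal W$ consist of the restrictions to $[0,\infty)$ of real $L^2(\mathbb R)$ functions with Fourier support in $[-\varepsilon,\varepsilon]$. In both cases, $\mathcal W\subset H^j(0,\infty)$ for every $j$. The derivatives at zero are linearly independent functionals on $\mathcal W$, as are the evaluations at $0$ and at any $d>0$.

**Lemma 3.** *For a smooth or rough sequence and any $Q\in\mathcal W$, there is an admissible sequence with $\|Q_n-Q\|_{H^j(0,T)}\to0$ for every $j$, and $Q_n^{(j)}(T)=0$ for $j<m$.*

*Proof.* First ignore the conditions at $T$. In the rough case, $Q_n=Q$ is admissible by Parseval's identity.

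In the smooth case, extend $P$ by zero to $L^2(0,\infty)$ and take $Q_n=PQ$. This is admissible and bounded in every $H^j(0,T)$, by Lemma 1(i). By Lemma 1(ii) and $0\le P\le I$, $P$ converges weakly to Π. Therefore

$$\|Q-PQ\|^2\le\langle Q,(I-P)Q\rangle\to0.$$

Interpolation gives convergence in every $H^j(0,T)$, and hence uniform convergence of every derivative.

In both cases, $Q_n^{(j)}(T)\to0$. Choose $S_0,\dots,S_{m-1}\in\mathcal W$ with $S_i^{(j)}(0)=1\{i=j\}$ for $j<m$, and let $S_{i,n}$ be their approximants. The reflected functions $S_{i,n}(T-\cdot)$ are admissible, because $\|\cdot\|_F$ is invariant under reflection. Subtracting a combination of them, with coefficients tending to zero, enforces the conditions at $T$. ∎

**Lemma 4.** *For each $n$, take two cells whose intervals have lengths $o\{1/\lambda_n(1)\}$ and are a distance $\Delta>0$ apart. Let $\tau_n$ be the rightmost point of the intervals, and put $\lambda=\lambda_n(\tau_n)$ and $r=r_n(\tau_n)$. Let $D_n$ be the distance between the convex hulls of the cells in the norm $n^{1/2}\|\cdot\|_f$.*

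(i) *If $\liminf\lambda\Delta>0$, or if the cells have opposite signs, then $\liminf D_n\lambda^{1/2-s}>0$.*

(ii) *Suppose that $\lambda\Delta\to0$ and the signs agree. If $\Delta/r\to\infty$, or if* (A3) *holds and $\liminf\Delta/r>2$, then $\liminf D_nr/\Delta>0$.*

*Proof.* It suffices to argue along smooth or rough subsequences. For β in either cell, $\beta^\#$ is supported on $[y,T]$, where $y=\lambda(\tau_n-\theta)$. Let $\psi=(\beta^\#)^{(k)}$ on that interval. Since $\|b\|_{H^m}$ is bounded on $\mathcal B$,

$$\psi(y)=(-1)^k\lambda^{s-1/2}b^{(k)}(\theta),\qquad|\psi^{(j)}(y)|\le C\lambda^{s-j-1/2}\ \ (j<s),$$

$$\|\psi'\|\le C\lambda^{s-1},\qquad\|\psi^{(s)}\|\le L.$$

For admissible $Q_n$, a gap between the values of $\beta\mapsto\int\beta^\#Q_n^{(j)}$ on the two cells persists on their convex hulls. By (A.5), $D_n$ is then at least a constant times that gap.

(i) Pass to a subsequence along which the values of $y$ in the left cell tend to some $d\in[0,\infty]$. Those in the right cell tend to zero. Choose $Q\in\mathcal W$ with $Q(0)=1$, and with $Q(d)=0$ if $0<d<\infty$. Note that $Q(u)\to0$ as $u\to\infty$. With $Q_n$ from Lemma 3, integration by parts gives

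$$(-1)^{k+1}\int\beta^\#Q_n^{(k+1)}=\psi(y)Q_n(y)+\int_y^T\psi'Q_n=\lambda^{s-1/2}\{(-1)^kb^{(k)}(\theta)Q(y)+o(1)\},$$

uniformly over the cells. If $d>0$ or the signs differ, the gap is at least $\{a-o(1)\}\lambda^{s-1/2}$.

(ii) Now all values of $y$ tend to zero. Let $y_n$ be the midpoint of the gap between the rescaled intervals. Choose $Q\in\mathcal W$ with $Q^{(j)}(0)=1\{j=s\}$ for $j\le s$. Adding vanishing multiples of other sequences from Lemma 3, we may arrange that $Q_n^{(j)}(y_n)=1\{j=s\}$ for $j\le s$. Then

$$(-1)^{k+1}\int\beta^\#Q_n^{(m)}=\sum_{j<s}(-1)^j\psi^{(j)}(y)Q_n^{(s-1-j)}(y)-(-1)^s\int_y^T\psi^{(s)}Q_n.$$

By Taylor's formula, the sum equals $\psi(y)(y-y_n)\{1+o(1)\}$. The last term has modulus at most $L\|Q\|+o(1)$. The factor $y-y_n$ has opposite signs on the two cells and modulus at least $\lambda\Delta/2$. Thus the gap is at least

$$\{1-o(1)\}a\lambda^{s+1/2}\Delta-2L\|Q\|-o(1)=L\big[\{1-o(1)\}\kappa_s\Delta/r-2\|Q\|\big]-o(1).$$

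This proves the claim when $\Delta/r\to\infty$. Under (A3), $\mathcal W=\mathcal V$, and Lemma 2(iii) allows $\|Q\|=\kappa_s$. ∎

The next lemma covers both models. In model (1.1), set $R_n=0$ and $n'=n$; condition (A4) is then not needed.

**Lemma 5.** *Assume* (A1), (A2), (A4), *and $n'\to\infty$. There are $c,A_0>0$ such that the following holds with probability tending to one. For all $V_i=\int X_ih+\sum_j\int Z_{ij}\phi_j$ with $\|h\|\le2M$, $\sum_j\|\phi_j\|\le2R_n$, and $(n')^{1/2}\|h\|_f\ge A_0$,*

$$\Big(\sum_iV_i^2\Big)^{1/2}\ge c\,n^{1/2}\|h\|_f.$$

*Proof.* Let $\bar V=V/(EV^2)^{1/2}$. The Paley–Zygmund inequality gives $E\min(|\bar V|,1)\ge3c_1$ for a constant $c_1>0$.

Let $\zeta_i$ be independent random signs. By (A2), $E\|X\|^2<\infty$, so $E\|\sum_i\zeta_iX_i\|\le Cn^{1/2}$. The Khintchine–Kahane inequality, with moment order comparable to $\log(2p_n)=o(n)$, gives $E\max_j\|\sum_i\zeta_iZ_{ij}\|\le C\{n\log(2p_n)\}^{1/2}$.

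On the class in question, $(EV^2)^{-1/2}\le C(n')^{1/2}/A_0$. Symmetrization and contraction therefore give

$$E\sup\Big|\frac1n\sum_i\min(|\bar V_i|,1)-E\min(|\bar V|,1)\Big|\le C/A_0.$$

Choose $A_0$ to make this at most $c_1$. By the bounded differences inequality, the supremum is at most $2c_1$ with probability tending to one. On that event, $n^{-1}\sum_i\bar V_i^2\ge c_1^2$. ∎

**Proof of part 1) of Theorem 2, in both models.** Condition on the predictors, and fix a cell containing the true slope. A separated rival at index difference $j$ discards it with probability at most $e^{-z_j^2/2}=\alpha/\{8(j+1)^2\}$. There are at most four rivals for each $j$, so the total probability is below α.

No two surviving cells are separated. Applying this to the leftmost and rightmost survivors gives the bound on the length. ∎

**Proof of part 2) of Theorem 2, in both models.** We write the proof for (1.1). For (4.1), replace $n$ by $n'$ in $\lambda_n$, $r_n$, and $D_n$.

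Fix $\varepsilon>0$, and consider $l=\lceil1/\{\varepsilon r_n(\tau)\}\rceil$, which is at most $n$ for large $n$. On the event in Lemma 5, two cells whose intervals are a distance Δ apart are separated provided that

$$D_n^2\ge C_\varepsilon\log\{2+\Delta/r_n(\tau)\},\tag{B.1}$$

for a suitable constant $C_\varepsilon$.

We claim that, for some $\gamma<\infty$ and all large $n$, (B.1) holds whenever $\Delta\ge\gamma r_n(\tau)$. Otherwise, it fails along a sequence with $\Delta/r_n(\tau)\to\infty$. By (A.4) and Lemma 4, along a subsequence, $D_n$ is bounded below by a multiple of either $\lambda^{s-1/2}$ or $\Delta/r_n(\tau)$. Since $\Delta/r_n(\tau)=O(\lambda^{s+1/2})$, either bound implies (B.1), a contradiction. Hence $W\le W_l\le(\gamma+2\varepsilon)r_n(\tau)$.

Now assume (A3). Take any sequence of pairs counted in step (iii) with $(2+\varepsilon)r_n(\tau)\le\Delta\le\gamma r_n(\tau)$. Then $\tau_n\le\tau+o(1)$. By (A.9), we can choose $t_n\to\infty$ so slowly that $n/t_n\to\infty$ and $r_{n/t_n}(\tau)\sim r_n(\tau)$. By (A.4), $\liminf\Delta/r_{n/t_n}(\tau_n)>2$.

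Lemma 4, applied with $n/t_n$ in place of $n$, gives $\liminf t_n^{-1/2}D_n>0$. Thus $D_n\to\infty$, and (B.1) holds. These pairs are then separated, contrary to their choice. It follows that $W\le(2+3\varepsilon)r_n(\tau)$ with probability tending to one. ∎

## C. Proof of the Lower Bounds

Let $\nu=\delta$ if $k=0$, and let $\nu(du)=u^{k-1}du/(k-1)!$ on $[0,\infty)$ if $k\ge1$. Let $\mathcal A$ be the affine space of $w\in C^\infty[0,\infty)$ such that $w^{(j)}(0)=0$ for $j<k$ and $\nu+w$ has bounded support.

**Lemma 6.** *For every $\varepsilon>0$, some $w\in\mathcal A$ satisfies $\|w^{(m)}\|\le(1+\varepsilon)/\kappa_s$ and $\|\Pi(\nu+w)\|\le\varepsilon$.*

*Proof.* Fix $t>0$. Let $(Q,\varphi)$ be the element of least norm, say ρ, in the closure of

$$\{(w^{(m)},\,t\Pi(\nu+w)):w\in\mathcal A\}\subset L^2(0,\infty)\oplus\mathcal V.$$

By orthogonality, $\int g^{(m)}Q+t\int g\varphi=0$ for all smooth $g$ with bounded support and $g^{(j)}(0)=0$ for $j<k$. Hence $Q^{(m)}=(-1)^{m+1}t\varphi$. Thus $Q\in H^m$, and $Q\in\mathcal V$ by Lemma 2(ii).

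For any smooth $g$ with bounded support, integration by parts now gives

$$\int g^{(m)}Q+t\int g\varphi=-\sum_{j<m}(-1)^jg^{(m-1-j)}(0)Q^{(j)}(0).\tag{C.1}$$

It follows that $Q^{(j)}(0)=0$ for $j<s$.

For any $w\in\mathcal A$, we have $\rho^2=\int w^{(m)}Q+t\int\varphi\,d(\nu+w)$. If $k\ge1$, apply (C.1) with $g=\nu+w$. If $k=0$, the right side is $t\varphi(0)$. In both cases, $\rho^2=|Q^{(s)}(0)|$.

Lemma 2(iii) gives $\rho^2\le\|Q\|/\kappa_s\le\rho/\kappa_s$. So $\rho\le1/\kappa_s$ for every $t$, and it remains to take $t$ large. ∎

**Lemma 7.** *For every $h\in L^2(0,T)$, with $T\ge1$, there is a smooth $g$ such that $g^{(j)}(0)=0$ for $j<k$ and*

$$\|g\|_{H^m(0,T)}+\|h-g\|_G\le C_m[h],$$

*where $C_m$ depends only on $m$.*

*Proof.* By (A.1) and Lemma 1(i), $Ph$ satisfies the inequality. It remains to correct its derivatives at zero.

Let χ be a smooth function with values in $[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. For $i<k$, put $\chi_i(u)=u^i\chi(u/\varepsilon_0)/i!$, with $\varepsilon_0\le1$. Then $[\chi_i]\le\|\chi_i\|\le\varepsilon_0^{1/2}$. By Lemma 1(i) and the Sobolev embedding, the matrix $\{(\chi_i-P\chi_i)^{(j)}(0)\}_{i,j<k}$ equals $I+O(\varepsilon_0^{1/2})$. Fix $\varepsilon_0$, depending only on $m$, so that its inverse has norm at most two.

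We may then take $g=Ph+\sum_ic_i(\chi_i-P\chi_i)$ with $c_i=O([h])$. Each $\chi_i-P\chi_i$ is bounded in $H^m$ by Lemma 1(i), and in $\|\cdot\|_G$ by (A.1). ∎

**Proof of part 3) of Theorem 2, in both models.** Set all nuisance slopes to zero, and rescale with $\tau_n=\theta_{1n}$. Fix $a'\in(a,M)$, and put $H=a'\lambda^{s-1/2}$ and $d=\lambda(\theta_{1n}-\theta_{0n})$. By (A.4), $d\to0$ and

$$Hd\to t:=\gamma L\kappa_sa'/a.$$

For $w\in\mathcal A$, define on $[0,T]$

$$\beta_0^\#(u)=\Big\{\frac{H(u-d)^k}{k!}-\frac t2w(u-d)\Big\}1\{u\ge d\},\qquad\tilde\beta_1^\#(u)=\frac{Hu^k}{k!}+\frac t2w(u).$$

Outside a fixed bounded set, their difference is a polynomial $\pi_n$ of degree less than $k$ whose coefficients tend to zero. If $k=0$, then $\pi_n=0$. With χ as in Lemma 7, let

$$h=\tilde\beta_1^\#-\beta_0^\#-(1-\chi)\pi_n.$$

Then $h$ is supported in a fixed bounded set and converges weakly to $t(\nu+w)$. Moreover, $\limsup\|h\|_1\le t\|\nu+w\|_1$. Take $g$ from Lemma 7, and put

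$$\beta_1^\#=\tilde\beta_1^\#-(1-\chi)\pi_n-g.$$

On the original scale, $\beta_i=b_i1_{[0,\theta_{in}]}$ for $i=0,1$. The derivatives of $b_i$ of order less than $k$ vanish at $\theta_{in}$. Also, $|b_i^{(k)}(\theta_{in})|\to a'$ and $\|b_i\|\le a'+o(1)$. By Lemma 7, (A.5), and (A.6),

$$\|b_i^{(m)}\|\le\frac t2\|w^{(m)}\|+C_m[h]+o(1),\tag{C.2}$$

$$n^{1/2}\|\beta_1-\beta_0\|_f=\|h-g\|_F\le C_m[h]+\eta_n(\|h\|_1+C_m[h]).\tag{C.3}$$

By Pinsker's inequality and (A2), the total variation distance between the sample distributions is at most $C_0n^{1/2}\|\beta_1-\beta_0\|_f/(2\sigma)$.

Under (A1), fix any $w\in\mathcal A$. Lemma 1(i) gives $[h]\le\int e^{3u}|h(u)|\,du$. The right sides of (C.2) and (C.3) are therefore at most $C\gamma+o(1)$. Taking γ small proves the first claim.

Under (A3), take $w$ from Lemma 6. Lemma 1(ii) gives $[h]\to t\|\Pi(\nu+w)\|\le t\varepsilon$, and $\eta_n\to0$. The right side of (C.2) is at most

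$$\frac{\gamma a'}{2a}(1+\varepsilon)L+C_mt\varepsilon+o(1).$$

For $\gamma<2$, this is eventually below $L$ if $a'$ is close to $a$ and ε is small. Both slopes then belong to $\mathcal B$. The right side of (C.3) is at most $C_mt\varepsilon+o(1)$, which can be made as small as we wish. This completes the proofs of Theorems 2 and 3. ∎

## D. Proof of Theorem 1

The first inequality in (2.3) is contained in (A.3). Since Λ is nonincreasing in τ, we have $\tau\Lambda(\tau,N)\le\log\det(I+NK_\tau)$. We bound this determinant.

Let $l=\lceil\log N\rceil$, $S=(1+\varepsilon)\tau$, and $U=4el/(\varepsilon\tau)$. Let χ be the indicator of $[-\varepsilon\tau/4,\tau+\varepsilon\tau/4]$ convolved with $l$ uniform densities on $[-\varepsilon\tau/(4l),\varepsilon\tau/(4l)]$. Then $0\le\chi\le1$, $\chi=1$ on $[0,\tau]$, and χ is supported in an interval of length $S$. Moreover, $|\hat\chi(\omega)|\le2/(N|\omega|)$ for $|\omega|\ge U$.

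The operator $K_\tau$ is a compression of the covariance operator of $\chi X^0$ on that interval, where $X^0$ is stationary with spectral density $f$. In the Fourier basis with frequencies $\omega_j=2\pi j/S$, the latter has diagonal entries

$$\frac1{2\pi S}\int f(\omega)|\hat\chi(\omega-\omega_j)|^2d\omega\le f\{(|\omega_j|-U)_+\}+v_j,\qquad\sum_jv_j\le CN^{-2}.$$

Here $v_j$ is the contribution of $|\omega-\omega_j|>U$. Hadamard's inequality and comparison of the sum with an integral give

$$\log\det(I+NK_\tau)\le S\Lambda_\infty(N)+(1+SU/\pi)\log\{1+Nf(0)\}+C.$$

This proves (2.3).

For the first row of the table, $\Lambda_\infty(N)\asymp N^{1/(2q)}$. For $f=\exp(-|\omega/\omega_0|^q)$ with $q<\infty$,

$$\Lambda_\infty(N)\sim\frac{\omega_0q}{\pi(1+q)}(\log N)^{1+1/q}.$$

In the last three rows, $\lambda_n$ is at most a power of $\log n$, so $\log(n\lambda_n^{-2m})\sim\log n$. The first three rows now follow from (2.3).

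For the last row, redefine $l=\lceil\log N/\{2(1-1/q)\log\log N\}\rceil$. Then $e^{O(l)}=N^{o(1)}$ and $l^{(1-1/q)l}=N^{1/2+o(1)}$. We must show that $\Lambda(\tau,N)\sim l^2/\tau$.

Let $g_j$ represent evaluation at zero on the polynomials of degree less than $j$ in $L^2(0,\tau)$. Its Legendre expansion shows that $g_j(0)=\|g_j\|^2=j^2/\tau$, and that its coefficients are $e^{O(j)}$.

For the upper bound, take $j=\lceil(1+\varepsilon)l\rceil$. The measure $\delta-g_j$ annihilates the polynomials of degree less than $j$, so its Fourier transform is bounded by $(1+j)|\omega|^j/j!$. Hence

$$N\|\delta-g_j\|_f^2\le Ne^{O(j)}j^{-2(1-1/q)j}\to0,$$

and $\Lambda(\tau,N)\le j^2/\tau+o(1)$.

For the lower bound, let $g$ attain (2.1), and put $h=\delta-g$. By the upper bound, $\|h\|_1\le N^{o(1)}$ and $\|h\|_f\le N^{-1/2+o(1)}$. Let $U=\omega_0l^{1/q}$. On $(-U,U)$, we have $f\ge e^{-l}$, and $\hat h$ differs from its Taylor polynomial of degree $l-1$ by at most $\|h\|_1U^l/l!\le N^{-1/2+o(1)}$. That polynomial therefore has $L^2(-U,U)$ norm at most $N^{-1/2+o(1)}$.

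The coefficients of a polynomial of degree less than $l$ are at most $e^{O(l)}$ times its $L^2(-1,1)$ norm. Thus, for $i<j:=\lfloor(1-\varepsilon)l\rfloor$,

$$\Big|\int t^i\,h(dt)\Big|\le i!\,U^{-i}N^{-1/2+o(1)}\le N^{-\varepsilon/2+o(1)}.$$

It follows that $\int g_j\,dh\to0$, that is, $\int gg_j=j^2/\tau+o(1)$. By the Cauchy–Schwarz inequality, $\Lambda(\tau,N)\ge\|g\|^2\ge j^2/\tau-o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **65**, 181–237.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics* **22**, 238–270.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* American Mathematical Society, Providence.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics* **9**, 1645–1712.

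Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters* **68**, 39–49.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *The Annals of Statistics* **34**, 350–372.

Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. *Journal of Computational and Graphical Statistics* **29**, 620–628.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51**, 1261–1282.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *Journal of the Royal Statistical Society, Series B* **78**, 637–653.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *The Annals of Statistics* **41**, 838–869.

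James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *The Annals of Statistics* **37**, 2083–2108.

Kailath, T. (1974). A view of three decades of linear filtering theory. *IEEE Transactions on Information Theory* **20**, 146–181.

Lei, J. (2014). Adaptive global testing for functional linear models. *Journal of the American Statistical Association* **109**, 624–634.

Lubinsky, D. S. (2008). Universality limits at the hard edge of the spectrum for measures with compact support. *International Mathematics Research Notices* **2008**.

Meister, A. (2006). Support estimation via moment estimation in presence of noise. *Statistics* **40**, 259–275.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* **62**, Article 21.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scandinavian Journal of Statistics* **24**, 503–521.

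Tracy, C. A. and Widom, H. (1994). Level spacing distributions and the Bessel kernel. *Communications in Mathematical Physics* **161**, 289–309.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations. II. *Archive for Rational Mechanics and Analysis* **17**, 215–229.

Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statistica Sinica* **31**, 1101–1123.

Yovits, M. C. and Jackson, J. L. (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4, 193–199.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statistica Sinica* **23**, 25–50.
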